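\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{de}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\BY}{\mathcal{B}(Y)}
\newcommand{\CY}{\mathcal{C}(Y)}
\newcommand{\TR}{\mathcal{T}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\proofof}[1]{\medskip\noindent\textsc{Proof of #1}:}
\newcommand{\QED}{\hfill$\Box$}

\title{On Exact Local Simulation and Finitary Codings\\ of Max-Stable Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
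We ask when a stationary max-stable random field $X(t),t\in\Z^d$ can be generated exactly from iid random variables by a local rule. The answer is given in terms of an index $\psi_X(\lambda,R)$, which measures exponential moments of the number of high exceedances on $R$-separated sets. There are rules of bounded range that never err and abstain at an arbitrarily small proportion of the sites if and only if $\psi_X(\lambda,R)\to0$ as $R\to\infty$ for every $\lambda$. This condition is necessary for $X$ to be a finitary factor of an iid field. It is sufficient if, for every $\lambda$, the limit is attained at a finite $R$. We deduce complete characterisations of the finitary factors among Brown--Resnick fields, moving maxima and fields with connected extremal clusters. In particular, a Brown--Resnick field with variogram $\sigma^2$ is a finitary factor if and only if $|\{t:\sigma^2(t)\le r\}|=O(r)$.
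\end{abstract}

\noindent{\small\textbf{MSC:} Primary 60G70; secondary 60G60, 37A35, 60E15.\\
\textbf{Keywords:} Max-stable random fields, Brown--Resnick random fields, extremal clusters, finitary factors, exact simulation, stochastic domination.}

\section{Introduction}
Let $X(t),t\in\Z^d$ be a stationary max-stable random field (rf) with unit Fr\'echet marginals. Criteria for ergodicity, mixing and dissipativity of such models are given in \cite{Stoev,KS,WaS,DK}. Hashorva \cite{H} relates the last property to the size of the extremal clusters. Write $Y$ for the tail rf of $X$, i.e., the weak limit of $X/u$ given $X(0)>u$ as $u\to\infty$ (see \cite{BP,WS}), and set
$$\CY=\{t\in\Z^d:Y(t)>1\},\qquad \BY=|\CY|.$$
By \cite{H} the extremal index of $X$ is $\theta_X=\E{1/\BY}$. Moreover, the almost sure finiteness of $\BY$ is equivalent both to dissipativity and to the anti-clustering condition. Each storm in the de Haan representation can then be attached to the site of its peak, so $X$ is a shift-equivariant function of an iid field.

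In general this function cannot be evaluated from finitely many of its arguments. However large a window has been inspected, a storm from outside may still determine $X(0)$. The exact simulation algorithms of \cite{DM,DEO} avoid the difficulty by fixing a finite set of sites and treating them together. We are interested in algorithms that run at all sites in parallel, each site using only the randomness near it. Precise definitions are given in Section 2.

\medskip\noindent
\textbf{Question 1:} When can $X$ be generated by rules of bounded range that never return a wrong value, and abstain at an arbitrarily small proportion of the sites?

\medskip\noindent
\textbf{Question 2:} When is $X$ a finitary factor of an iid field, so that every site finds its exact value after an almost surely finite search?

\medskip
Hereafter $\|\cdot\|$ is the sup-norm. For $R\in\N$ let $\TR_R$ be the class of finite non-empty sets $T\subset\Z^d$ that are $R$-separated, i.e., whose points are at mutual distance at least $R$. Put $N_u(T)=|\{t\in T:X(t)>u\}|$ and define for $\lambda>0$
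\begin{equation}\label{psi}
\psi_X(\lambda,R)=\lim_{u\to\infty}\ \sup_{T\in\TR_R}\frac1{|T|}\ln\E{e^{\lambda N_u(T)}}\in[0,\lambda].
\end{equation}
The limit exists by monotonicity, and it is non-increasing in $R$.

We answer Question 1 for every $X$: the rules exist exactly when $\psi_X(\lambda,R)$ tends to $0$ as $R\to\infty$ for all $\lambda$. The same condition is necessary in Question 2, and it becomes sufficient when ``tends to $0$'' is replaced by ``is eventually $0$''. We do not know whether this strengthening can be dropped. It makes no difference for Brown--Resnick rf's, moving maxima and rf's with connected clusters, for which we answer Question 2 completely. For instance, the Brown--Resnick rf with variogram $\|t\|_2^\alpha$ is a finitary factor if and only if $\alpha\ge d$, and no Brown--Resnick rf is a finitary factor when $d\ge3$.

Finitary codings are classical in ergodic theory \cite{KeS}. Their links with large deviations and exact sampling appear in \cite{BS}, and countable Markov chains are treated in \cite{AS}. The work closest to ours concerns Poisson representable sets \cite{FGS}, of which each exceedance set $\{X>u\}$ is an example. Spinka \cite{Sp2} shows that such a set is a finitary factor if the sizes of its Poisson constituents have an exponential moment of sufficiently high order, and that some exponential moment is necessary. Lemma \ref{moment} and the last claim of Corollary \ref{tail} $i)$ are the max-stable counterparts of these results. Our theorems cover the range between the two moment conditions. There the law of $\BY$ does not decide the question, and the shape of the clusters matters (Section \ref{given}).

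The main step is a stochastic domination lemma for Poisson systems of sets. Its proof trades one parameter against another in a differential inequality, an idea of Aizenman and Grimmett \cite{AG}. Removing long-range dependence scale by scale in exchange for sprinkling is familiar from \cite{DGRSY}, and building a coding on growing finitary cells from \cite{Sp1}.

Section 2 contains the definitions and Section 3 the main results. The domination lemmas are stated in Section 4 and the examples in Section 5. The proofs are collected in Section 6, followed by an Appendix.

\section{Preliminaries}
\subsection{Storms and clusters}
By \cite{dH} we may write
$$X(t)=\max_{f\in\Pi}f(t),\quad t\in\Z^d,$$
where $\Pi$ is a Poisson process on $[0,\infty)^{\Z^d}\setminus\{0\}$, whose points we call storms. Its intensity $\nu$ is shift-invariant and satisfies $\nu(x\,\cdot)=\nu(\cdot)/x$ for $x>0$. The restriction of $\nu$ to $\{f(0)>1\}$ is the law of $Y$, see \cite{DHS,H}. Hence for $t\in\Z^d$, $x>0$ and measurable $G\ge0$
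\begin{equation}\label{palm}
\int_{\{f(t)>x\}}G(\{f>x\}-t)\,\nu(df)=\frac1x\,\E{G(\CY)}.
\end{equation}
If $\BY<\infty$ almost surely, then for $\nu$-almost every $f$ all the sets $\{f>x\},x>0$ are finite. Such an $f$ has an \emph{anchor}, namely the lexicographically first site at which it is maximal (the first maximum functional of \cite{BP,H}). The storms anchored at different sites form independent Poisson processes, whose laws are shifts of each other.

\begin{lem}\label{moment}
If $\psi_X(1,R)<1/4$ for some $R$, then $\E{e^{c\BY}}<\infty$ for some $c>0$.
\end{lem}

\subsection{Local rules}
Let $\xi(t),t\in\Z^d$ be iid and uniform on $[0,1]$. A \emph{factor} is a rf $\varphi(\xi)$, where $\varphi$ is measurable and commutes with the shifts. It is \emph{finitary} if there is an almost surely finite coding radius $\rho$ such that, for every $n$, both the event $\{\rho\le n\}$ and the value of $\varphi(\xi)(0)$ on this event are determined by $\xi(s),\|s\|\le n$. It is a \emph{block factor} if $\rho$ is bounded. We call $X$ a finitary factor if it has the law of one.

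Each $\xi(t)$ can be split into countably many independent uniform variables. Further, a factor whose value at $0$ is computed from finitely many, adaptively chosen, values of finitary factors is again finitary. We use both facts without further mention.

\begin{de}
The rf $X$ is \emph{locally simulable} if for every $\varepsilon>0$ it can be coupled with a block factor $\widehat X$ taking values in $(0,\infty)\cup\{?\}$ so that
$$\pk{\widehat X(t)\in\{X(t),?\}\text{ for all }t\in\Z^d}=1,\qquad \pk{\widehat X(0)=\,?}\le\varepsilon.$$
\end{de}

A finitary factor is locally simulable: return $?$ wherever the coding radius exceeds a large constant.

\section{Local simulation \& finitary codings}
Our first result answers Question 1.

\begin{theo}\label{th1}
For a stationary max-stable rf $X(t),t\in\Z^d$ with unit Fr\'echet marginals the following are equivalent:
\begin{itemize}
\item[i)] $X$ is locally simulable;
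\item[ii)] for every $\varepsilon>0$ there is $u$ such that $\{X>u\}$ is stochastically dominated by a stationary finitely dependent random set of density at most $\varepsilon$;
\item[iii)] for every $\varepsilon>0$ there are $u$ and $R$ such that
$$\pk{\min_{t\in T}X(t)>u}\le\varepsilon^{|T|},\quad\forall T\in\TR_R;$$
\item[iv)] $\lim_{R\to\infty}\psi_X(\lambda,R)=0$ for every $\lambda>0$.
\end{itemize}
\end{theo}

The second result concerns Question 2.

\begin{theo}\label{th2}
Let $X$ be as in Theorem \ref{th1}. If for every $\lambda>0$ there is $R$ with $\psi_X(\lambda,R)=0$, then $X$ is a finitary factor. Conversely, if $X$ is a finitary factor, then $\lim_{R\to\infty}\psi_X(\lambda,R)=0$ for every $\lambda>0$.
\end{theo}

The sufficient condition can be checked on the tail rf. Call a set $\ell$-connected if any two of its points are joined by a path in the set with steps of length at most $\ell$.

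\begin{cor}\label{tail}
i) If for every $\lambda>0$ there is $R$ such that
\begin{equation}\label{tailc}
\sup_{T\in\TR_R}\E{e^{\lambda|T\cap\CY|}}<\infty,
\end{equation}
then $X$ is a finitary factor. This holds in particular if all exponential moments of $\BY$ are finite.\\
ii) Suppose that $\CY$ is almost surely $\ell$-connected for some constant $\ell$. Then $X$ is a finitary factor if and only if it is locally simulable, and this holds if and only if $\E{e^{c\BY}}<\infty$ for some $c>0$.
\end{cor}

\begin{rem}
i) By Lemma \ref{moment}, $\BY$ has an exponential moment whenever $X$ is locally simulable. Such an $X$ therefore satisfies the anti-clustering condition and $\theta_X>0$. The converse fails, see Section \ref{ex}.\\
ii) The obstruction is not caused by asking for exact real values. If the indicator rf of $\{X>u\}$ is a finitary factor for arbitrarily large $u$, then truncating the coding radius gives Theorem \ref{th1} ii). So if $X$ is not locally simulable, then for all large $u$ this binary rf is not a finitary factor.
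\end{rem}

\section{The domination lemmas}
We shall hide the wide storms inside a random set that is generated locally. A site outside this set then knows that no wide storm can affect it. The set consists of marked points and marked cells. The cells absorb the storms that are locally dense, and the points absorb those whose sites are locally unpredictable.

Below $\preceq$ denotes stochastic domination with respect to inclusion, and the two terms of each union in \eqref{dom1} and \eqref{dom2} are independent. A point or a cell is \emph{marked at rate $a$} if it is marked with probability $1-e^{-a}$, independently of everything else. For a measure $\mu$ and a measurable set-valued map $D$, let $U(\mu,D)$ be the union of the sets $D(f)$ over the points $f$ of a Poisson process with intensity $\mu$.

First let $\Sigma$ be a finite set and let $\Sigma_0\subset\Sigma$ be partitioned into cells. Mark the points of $\Sigma\setminus\Sigma_0$ at rate $a$, and the points and cells of $\Sigma_0$ at rate $a'$. Write $S_{a,a'}$ for the union of all marked points and cells.

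\begin{lem}\label{key}
For all $c\in(0,1]$ and $\beta\in(0,1/2]$ there are $K\in\N$, $\lambda\ge1$ and $C\ge4$, depending only on $c$ and $\beta$, with the following property. Let $1\le a<a+\delta\le2$ and $\psi=(\delta/C)^2$. Let $D(f)\subset\Sigma$, and let $w$ be measurable with $w\ge c|D|$ and $\int e^wd\mu<\infty$. Suppose that
\begin{itemize}
\item[a)] $\int|D\cap B|\,e^w\,d\mu\le\psi$ for every cell $B$;
\item[b)] $\ln\E{\exp(\lambda|U(e^{-2w}\mu,D)\cap T|)}\le\psi|T|$ for every $T\subset\Sigma_0$ with at most $K$ points in each cell.
\end{itemize}
Then
\begin{equation}\label{dom1}
S_{a,a}\cup U(\mu,D)\ \preceq\ S_{a,a+\delta}\cup U(e^{\beta w}\mu,D\setminus\Sigma_0).
\end{equation}
\end{lem}

It is essential that the constants do not depend on the size of the cells.

An \emph{$R$-partition} of $\Z^d$ is a partition in which every cell has a centre, the centres are $R$-separated, and every site is within distance $R$ of the centre of its cell. Call $\{i\}\times\Z^d$ the $i$th layer of $\N\times\Z^d$. Given a partition of each layer, let $S_a$ be the union of the points and cells of all layers marked at rate $a$. For a storm $f$ and $k\ge1$ set
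$$D_k(f)=\{(i,t):i\le k,\ f(t)>1/i\},\qquad d_k(f)=\diam\{f>1/k\},$$
with $\diam\emptyset=0$.

\begin{lem}\label{layers}
Suppose that $\E{e^{c\BY}}<\infty$ for some $c\in(0,1]$. There are positive constants $\Lambda_i,C_i,i\ge1$ with the following property. Let $k\in\N$, $\delta\in(0,1]$ and $R_1,\dots,R_k$ satisfy
\begin{equation}\label{small}
\psi_X(\Lambda_i,R_i)<(\delta/C_i)^2,\quad i\le k.
\end{equation}
Then for all large $L$
\begin{equation}\label{dom2}
S_a\cup U(\mu,D_k)\preceq S_{a+\delta}
\end{equation}
holds simultaneously for all $a\in[1,2-\delta]$, all measures $\mu\le\nu$ carried by $\{d_k>L\}$, and all partitions such that layer $i$ carries an $R_i$-partition for $i\le k$.
\end{lem}

The term $S_a$ in \eqref{dom2} allows us to draw the storms from $S_{a+\delta}$ and keep an independent copy of $S_a$ for wider storms. A finitary coding repeats this step infinitely often, so the losses $\delta$ must be summable. This is where we need the stronger assumption of Theorem \ref{th2}.

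\section{Examples}\label{ex}
\subsection{Brown--Resnick fields}
Let $W(t),t\in\Z^d$ be a centered Gaussian rf with stationary increments, $W(0)=0$ and variance function $\sigma^2$. Let $X$ be the max-stable rf with spectral rf $e^{W(t)-\sigma^2(t)/2}$, see \cite{KSH}. Its tail rf is
\begin{equation}\label{BRY}
Y(t)=e^{\zeta+W(t)-\sigma^2(t)/2},\quad t\in\Z^d,
\end{equation}
with $\zeta$ unit exponential and independent of $W$, see \cite{H}. Put $v(r)=|\{t:\sigma^2(t)\le r\}|$.

\begin{prop}\label{BR}
The rf $X$ is a finitary factor if and only if it is locally simulable, and this holds if and only if $v(r)=O(r)$ as $r\to\infty$.
\end{prop}

For $\sigma^2(t)=\|t\|_2^\alpha$ with $\alpha\in(0,2]$ the condition reads $\alpha\ge d$. It thus holds for $d=1,\alpha\ge1$ and for the planar Smith model $d=\alpha=2$, and in no other case. Since $\sigma$ is subadditive, $v(r)$ always grows at least like $r^{d/2}$. Hence for $d\ge3$ no Brown--Resnick rf is locally simulable, although the extremogram may decay at a Gaussian rate.

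\subsection{Moving maxima}
Let $b(t)\ge0$ with $\sum_{t\in\Z^d}b(t)=1$, and let $X(t)=\max_sb(t-s)V_s$ with $V_s$ iid unit Fr\'echet. Write $\mathcal N_R(x)$ for the largest size of an $R$-separated subset of $\{b>x\}$.

\begin{prop}\label{MM}
The rf $X$ is a finitary factor if and only if it is locally simulable, and this holds if and only if
$$\lim_{R\to\infty}\limsup_{x\downarrow0}\frac{\mathcal N_R(x)}{\ln(1/x)}=0.$$
\end{prop}

For $d=1$ place the weights $2^{-k},k\ge1$ either at the sites $k$ or at the sites $k^2$. Both processes have $\theta_X=1/2$ and the same law of $\BY$, but only the first is a finitary factor.

\subsection{Fields with a given law of the cluster size}\label{given}
Let $d=1$ and let $\pi$ be a law on $\N$ for which some, but not all, exponential moments are finite. For random sets $A_n\subset\Z$ with $|A_n|=n$ put
$$\nu=\sum_{n\ge1}\frac{\pi_n}n\sum_{s\in\Z}\int_0^\infty\pk{z\mathbf 1_{s+A_n}\in\cdot\,}\frac{dz}{z^2}.$$
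Then $\CY$ is $A_n$ seen from a uniformly chosen one of its points, with $n$ drawn from $\pi$. In particular $\BY$ has law $\pi$.

Take first $A_n=\{n,2n,\dots,n^2\}$. This set is $n$-separated, and $\pk{\min_{A_n}X>u}\ge1-e^{-\pi_n/(nu)}$. Since $\limsup_n\pi_n^{1/n}>0$, Theorem \ref{th1} $iii)$ fails and $X$ is not locally simulable.

Next take $A_n=\{jn+\zeta_j:1\le j\le n\}$, with $\zeta_j$ independent and uniform on $\{0,\dots,n-1\}$. Given $n$ and the chosen point, the other points of $\CY$ fall in $T\in\TR_R$ independently, each with probability at most $1/R+1/n$. Hence
$$\E{e^{\lambda|T\cap\CY|}}\le e^\lambda\sum_{n\ge1}\pi_n\exp\bigl(e^\lambda(1+n/R)\bigr),$$
which is finite for large $R$. By Corollary \ref{tail} this $X$ is a finitary factor. Its clusters are as widely scattered as before, and it is their randomness that makes the coding possible.

\section{Proofs}
We use Strassen's theorem \cite{Str} in the following form. For random subsets of a countable set, $A\preceq A'$ holds if and only if it holds for the traces on every finite set, and in that case there is a coupling with $A\subset A'$. For the multivariate Mecke formula we refer to \cite[Thm 4.4]{LP}.

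\proofof{Lemma \ref{moment}}
Choose $u\ge1$ with $\ln\E{e^{N_u(T)}}\le|T|/4$ for all $T\in\TR_R$. Let $Q$ be a cube. H\"older's inequality over the $R^d$ residue classes modulo $R$ gives
\begin{equation}\label{holder}
\ln\E{\exp(R^{-d}N_u(Q))}\le R^{-d}|Q|/4.
\end{equation}
Fix $n$ with $p:=\pk{\BY\ge n}/u>0$, and let $\mathcal A$ be the set of storms that exceed $u$ at $n$ or more sites of $Q$. By \eqref{palm}, the numbers $p_t=\nu(f\in\mathcal A,f(t)>u)$ are at most $p$, and they tend to $p$ as the distance from $t$ to the complement of $Q$ tends to infinity. Also $n\nu(\mathcal A)\le\sum_{t\in Q}p_t\le p|Q|$.

Let $\mathbb P'$ be the Poisson law obtained by multiplying the intensity on $\mathcal A$ by $1/p\ge1$. Its relative entropy with respect to $\mathbb P$ is at most
$$\nu(\mathcal A)p^{-1}\ln(1/p)\le|Q|n^{-1}\ln(1/p),$$
while $\mathbb E'\{N_u(Q)\}\ge\sum_{t\in Q}(1-e^{-p_t})$. Apply the entropy inequality $\mathbb E'\{G\}\le H(\mathbb P'|\mathbb P)+\ln\E{e^G}$ to $G=R^{-d}N_u(Q)$, use \eqref{holder}, and let $Q$ grow. This yields
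$$R^{-d}(1-e^{-1})\le n^{-1}\ln(1/p)+R^{-d}/4.$$
Thus $\pk{\BY\ge n}\le u\exp(-n/(3R^d))$ for all $n$. \QED

\proofof{Lemma \ref{key}}
Set
$$m=\Bigl\lceil\frac{12}{\beta c}\Bigr\rceil,\quad\eta=\frac\beta{2m},\quad K=3m^24^m,\quad\lambda=1+\frac{3+1/c}\eta,\quad C=28m.$$
Note that $\psi\le\min(\delta,1/16)$. All rates below lie in $[1,2]$, so every marking probability $p$ satisfies
\begin{equation}\label{pb}
p\ge1/2,\qquad p/(1-p)\le7,\qquad p(1-p)\ge1/9.
\end{equation}
Fix an increasing function $F:2^\Sigma\to\{0,1\}$. It suffices to compare the means of $F$ on the two sides of \eqref{dom1}.

\smallskip
\emph{Step 1: an interpolation.} We erode the sets $D(f)\cap\Sigma_0$ point by point, while raising their intensity and the marking rate. For $s\in[0,1]$ let
$$\kappa(s)=\begin{cases}4/m,&s\le1-1/m,\\2,&s>1-1/m,\end{cases}\qquad y(s)=s+\int_0^s\kappa(r)\,dr.$$
On the pairs $(f,A)$ with $D(f)\setminus\Sigma_0\subset A\subset D(f)$ define the measure
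$$x_s(df,A)=e^{\beta sw(f)/2}\,(1-s)^{|A\cap\Sigma_0|}\,y(s)^{|D(f)\setminus A|}\,\mu(df),$$
with $0^0=1$. Since $1\le1-s+y(s)\le1+6/m$ and $6|D|/m\le\beta w/2$, for $s<1$ and $t\in\Sigma_0$ we have
\begin{equation}\label{mass}
\sum_Ax_s(df,A)\le e^{\beta w}\mu(df),\qquad\sum_{A\ni t}\frac{x_s(df,A)}{1-s}\le\mathbf 1_{\{t\in D(f)\}}e^{\beta w}\mu(df).
\end{equation}
The first bound holds also for $s=1$.

Let $\Xi$ be a Poisson process of pairs with intensity $x_s$, and let $U$ be the union of its sets $A$. Independently, mark points and cells as for $S_{a,a+s\delta}$, and give each cell $B$ an independent threshold $M_B$, uniform on $\{1,\dots,m\}$.

For $A\subset\Sigma$ call the cell $B$ \emph{filled for $A$} if it is marked or if $|(U\cup A)\cap B|\ge M_B$. Let $V^A$ be the union of $U\cup A$, the marked points and the cells filled for $A$. It is increasing in $A$. Let $O^A$ consist of $V^A$ together with the list of the cells filled for $A$. We write $V=V^\emptyset$, $O=O^\emptyset$ and
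$$g(s)=\E{F(V)},\qquad\Delta(A)=\E{F(V^A)-F(V)},\qquad I(A)=\E{F(V\cup A)-F(V)}.$$
We identify a point $t$ with the set $\{t\}$.

At $s=0$ the set $V$ contains a copy of the left side of \eqref{dom1}. At $s=1$ the set $U$ avoids $\Sigma_0$, so only marked cells are filled, and by \eqref{mass} $V$ is dominated by the right side of \eqref{dom1}. As $g$ is continuous, it remains to prove that $g'(s)\ge0$ for $s\in(0,1)\setminus\{1-1/m\}$.

The law of $V$ depends on $s$ through finitely many Poisson rates. The derivative of $\E{F(V)}$ with respect to one of them is the mean effect of adding the corresponding set or mark. Differentiation under the integral is allowed because $\int e^wd\mu<\infty$, and it gives
\begin{align}\label{der}
g'(s)={}&\delta\sum_{t\in\Sigma_0}I(t)+\delta\sum_BI(B)+\frac\beta2\int w\,\Delta(A)\,dx_s\notag\\
&-\frac1{1-s}\int\sum_{t\in A\cap\Sigma_0}\bigl[\Delta(A)-(1+\kappa(s))\Delta(A\setminus t)\bigr]\,dx_s.
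\end{align}

\emph{Step 2: deleting one point.} Let $\omega_B$ be the set of marked points of the cell $B$. For a deterministic $z\subset\Sigma$ and $t\in B$ put
$$\iota_t(z)=\E{F\bigl((z\setminus B)\cup\omega_B\cup t\bigr)-F\bigl((z\setminus B)\cup(\omega_B\setminus t)\bigr)}.$$
The covariance of $F((z\setminus B)\cup\omega_B)$ and $\mathbf 1_{\{t\in\omega_B\}}$ equals $p(1-p)\iota_t(z)$. Hence Bessel's inequality and \eqref{pb} give $\sum_{t\in B}\iota_t(z)^2\le9/4$.

Let $\mathcal P(O)$ be the set of those $t\in\Sigma_0$ that lie in an unfilled cell and satisfy
$$F(V)=1,\qquad F(V\setminus t)=0,\qquad\iota_t(V)>2^{-m}/m.$$
This set is a function of $O$ and has at most $K$ points in each cell. We claim that for $t\in A\cap B$
\begin{align}
\Delta(A)-\Delta(A\setminus t)&\le I(B)+2\Delta(A\setminus t),\label{crude}\\
\Delta(A)-\Delta(A\setminus t)&\le I(B)+\frac4m\Delta(A\setminus t)+\pk{t\in\mathcal P(O^A)\setminus U,\ F(V)=0}.\label{fine}
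\end{align}
The left side is the probability of $E=\{F(V^A)=1,F(V^{A\setminus t})=0\}$, and $F(V)=0$ on $E$. The part of $E$ on which $F(V\cup B)=1$ therefore has probability at most $I(B)$. The rest of $E$ is contained in
$$G=\{F(V\cup B)=0,\ F(V^A\cup B)=1\}.$$
Let $\mathcal G$ be generated by all the variables except $\omega_B$, $M_B$ and the mark of $B$. Then $G\in\mathcal G$. If $G$ occurs and $B$ is marked, then $F(V^{A\setminus t})=1$ and $F(V)=0$. Hence $\mathbb P\{G\}\le2\Delta(A\setminus t)$, which proves \eqref{crude}.

For \eqref{fine} put $A_0=(U\cup(A\setminus t))\cap B$, which is $\mathcal G$-measurable. On $E$ we have $t\notin U$, and $B$ is not filled for $A\setminus t$, so $|A_0|<M_B\le m$. We split $E\cap G$ into three parts.
\begin{itemize}
\item $B$ is filled for $A$. Then $M_B=|A_0|+1$, which has conditional probability at most $1/m$ given $\mathcal G$.
\item $B$ is not filled for $A$ and $\iota_t(V^A)\le2^{-m}/m$. The latter event is $\mathcal G$-measurable. Here $t$ is pivotal for $F$ at $(V^A\setminus B)\cup\omega_B\cup A_0$. The law of $\omega_B\cup A_0$ is that of $\omega_B$ conditioned to contain $A_0$. So this part has conditional probability at most $2^m\iota_t(V^A)\le1/m$.
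\item $B$ is not filled for $A$ and $\iota_t(V^A)>2^{-m}/m$. Then $V^{A\setminus t}=V^A\setminus t$, so $t\in\mathcal P(O^A)\setminus U$.
\end{itemize}
The first two parts have total probability at most $2\mathbb P\{G\}/m$, and \eqref{fine} follows.

Put $J(A)=(A\cap\mathcal P(O^A))\setminus U$. If $J(A)$ is non-empty, then $F(V^A)=1$. Therefore the sum over $t\in A\cap\Sigma_0$ of the last term in \eqref{fine} is at most
\begin{equation}\label{light}
\eta w(f)\Delta(A)+\E{|J(A)|;\ |J(A)|>\eta w(f)}.
\end{equation}

\emph{Step 3: pairs with many pivotal points.} We show that
\begin{equation}\label{heavy}
H:=\int\E{|J(A)|;\ |J(A)|>\eta w(f)}\,dx_s\le28\sqrt\psi\sum_{t\in\Sigma_0}I(t).
\end{equation}
Call a point of $\mathcal P(O)$ \emph{private} to a pair of $\Xi$ if it is covered by this pair and by no other. Call $(f,A)\in\Xi$ \emph{heavy} if it has more than $\eta w(f)$ private points. By the Mecke formula, $H$ is the mean total number of private points of heavy pairs.

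Let $T'$ be the set of points of $\mathcal P(O)$ not covered by any non-heavy pair, and let $n$ be the number of points of $T'$ covered by heavy pairs. With $N=|\mathcal P(O)\setminus U|$ we have
$$H\le\E{n},\qquad|T'|=N+n,\qquad\eta\sum_{\rm heavy}w(f)\le n,$$
and every heavy pair meets $T'$. If $n\le\sqrt\psi\,|T'|$, then $n\le2\sqrt\psi\,N$.

To treat the other case we remove the heavy pairs while keeping $O$ fixed. Let $q(o\,|\,U_0)$ be the probability that $O=o$ when $U$ is replaced by the fixed set $U_0$. We claim that
\begin{equation}\label{LR}
q(o\,|\,U_1)\le2^{|U_1\setminus U_0|}\,q(o\,|\,U_0),\quad U_0\subset U_1.
\end{equation}
Indeed, $q$ is a product over the cells and the points outside $\Sigma_0$. The factor of a filled cell $B$ depends only on $U_0\cap B$ and lies in $[1/2,1]$. An unfilled cell $B$ with $V\cap B=z$ has the factor
$$\mathbf 1_{\{U_0\cap B\subset z\}}\,\pk{M_B>|U_0\cap B|}\,p^{|z\setminus U_0|}(1-p)^{1+|B\setminus z|},$$
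which at most doubles when a point is added to $U_0$. The same is true for the factor of a point outside $\Sigma_0$. This proves \eqref{LR}.

Now bound $n$ by $|T'|$ and sum over all non-empty subfamilies of $\Xi$ in place of the heavy one. The multivariate Mecke formula and \eqref{LR} yield
$$\E{n;\ n>\sqrt\psi\,|T'|}\le\E{N\,\Phi(\mathcal P(O)\setminus U)},\qquad\Phi(T)=\sum_{l\ge1}\frac1{l!}\int_{\mathcal A_l(T)}2^{|A_1|+\dots+|A_l|}\,dx_s^{\otimes l}.$$
Here $\mathcal A_l(T)$ consists of the tuples $(f_j,A_j)_{j\le l}$ such that every $A_j$ meets $T$, and $|T\cap\bigcup_jA_j|$ is greater than $\sqrt\psi\,|T|$ and at least $\eta\sum_jw(f_j)$. These conditions persist when each $A_j$ is replaced by $D(f_j)$. By \eqref{mass}
$$\sum_A2^{|A|}x_s(df,A)\le e^{(1+1/c)w}\mu(df)=e^{(\lambda-1)\eta w}\,e^{-2w}\mu(df).$$

Let $T$ have at most $K$ points in each cell, and put $n_T=|U(e^{-2w}\mu,D)\cap T|$. By $a)$, the measure $e^{-2w}\mu$ gives mass at most $\psi|T|$ to $\{D\cap T\ne\emptyset\}$. Summing the Poisson series and then using $b)$, we obtain
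\begin{align*}
\Phi(T)&\le e^{\psi|T|}\,\E{e^{(\lambda-1)n_T};\ n_T>\sqrt\psi\,|T|}\le2e^{(\psi-\sqrt\psi)|T|}\,\E{e^{\lambda n_T}-1}\\
&\le2\psi|T|\,e^{(2\psi-\sqrt\psi)|T|}\le2\psi|T|\,e^{-\sqrt\psi|T|/2}\le2\sqrt\psi.
\end{align*}
Consequently $H\le4\sqrt\psi\,\E{N}$.

Finally, a point $t\in\mathcal P(O)\setminus U$ is marked, and erasing its mark changes $F(V)$ from $1$ to $0$. By \eqref{pb} this has probability at most $7I(t)$. Hence \eqref{heavy} holds.

\smallskip
\emph{Step 4: conclusion.} By \eqref{mass} and $a)$, every cell satisfies $(1-s)^{-1}\int|A\cap B|\,dx_s\le\psi\le\delta$. The terms $I(B)$ in \eqref{crude} and \eqref{fine} are therefore absorbed by the second term of \eqref{der}. For $s>1-1/m$ this and \eqref{crude} give $g'(s)\ge0$. For $s<1-1/m$ we have $(1-s)^{-1}\le m$, so \eqref{fine}, \eqref{light} and \eqref{heavy} give
$$g'(s)\ge(\delta-28m\sqrt\psi)\sum_{t\in\Sigma_0}I(t)+(\beta/2-m\eta)\int w\,\Delta(A)\,dx_s=0.$$
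This completes the proof. \QED

\proofof{Lemma \ref{layers}}
Let $K_i,\lambda_i,C_i$ be the constants of Lemma \ref{key} for $c_i=c2^{-i-1}$ and $\beta_i=2^{-i}$. Put $\Lambda_i=5^dK_i\lambda_i$ and $\psi_i=(\delta/C_i)^2$. By \eqref{small} there is $u\ge1$ such that
\begin{equation}\label{sepT}
\ln\E{e^{\Lambda_iN_{u/i}(T)}}\le\psi_i|T|,\quad T\in\TR_{R_i},\ i\le k.
\end{equation}
Define
$$w(f)=\ln u+\sum_{i\le k}c_i\,|\{f>1/i\}|,$$
so that $e^{2w(f)}\le u^2e^{c|\{f>1/k\}|}$. By \eqref{palm}, $e^{2w}$ is $\nu$-integrable on $\{f(0)>1/k\}$, and $d_k<\infty$ almost everywhere. Hence for all large $L$
\begin{equation}\label{Lbig}
(2R_i+1)^d\int_{\{f(0)>1/k,\ d_k>L\}}e^{2w}\,d\nu\le\psi_i,\quad i\le k.
\end{equation}

It suffices to prove \eqref{dom2} for the traces on a finite union $\Gamma$ of cells of the first $k$ layers. We may then discard the storms for which $D_k$ misses $\Gamma$, so that $\int e^{2w}d\mu<\infty$. For $i=k,k-1,\dots,1$ we apply Lemma \ref{key}. We take for $\Sigma$ the part of $\Gamma$ in the first $i$ layers and for $\Sigma_0$ its part in layer $i$, and we use
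$$D=D_i\cap\Gamma,\qquad\mu_i=e^{(\beta_{i+1}+\dots+\beta_k)w}\mu\le e^w\mu.$$
Clearly $w\ge c_i|D|$. Condition $a)$ follows from \eqref{Lbig} and the shift-invariance of $\nu$.

Since $e^{-2w}\mu_i\le\nu/u$, the $i$th layer of $U(e^{-2w}\mu_i,D)$ is dominated by $\{X>u/i\}$. Let $T$ have at most $K_i$ points in each cell of layer $i$. The sites at distance less than $R_i$ from a given site belong to at most $5^d$ cells. So greedy colouring splits $T$ into at most $5^dK_i$ sets from $\TR_{R_i}$. Condition $b)$ now follows from H\"older's inequality and \eqref{sepT}.

The marks of the higher layers and the cell marks of the lower layers form an independent set, which may be added to both sides of \eqref{dom1}. Thus the $i$th application raises the rate in layer $i$ to $a+\delta$ and replaces $(\mu_i,D_i)$ by $(\mu_{i-1},D_{i-1})$, where $D_0=\emptyset$. After $k$ applications we arrive at \eqref{dom2}. \QED

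\proofof{Theorem \ref{th1}}
$i)\Rightarrow ii)$. The set of sites where $\widehat X$ equals $?$ or exceeds $u$ is a block factor. It contains $\{X>u\}$ and has density at most $\varepsilon+1/u$.

$ii)\Rightarrow iii)$. Take $R$ larger than the range of dependence.

$iii)\Rightarrow iv)$. For $T\in\TR_R$
$$\E{e^{\lambda N_u(T)}}=\sum_{J\subset T}(e^\lambda-1)^{|J|}\,\pk{J\subset\{X>u\}}\le(1+e^\lambda\varepsilon)^{|T|},$$
hence $\psi_X(\lambda,R)\le e^\lambda\varepsilon$.

$iv)\Rightarrow i)$. By Lemma \ref{moment}, the storms have anchors and Lemma \ref{layers} applies. Fix $k$, take $\delta=1$, choose $R_1,\dots,R_k$ satisfying \eqref{small}, and let $L$ be as in that lemma. Give layer $i\le k$ a finitary $R_i$-partition (Lemma \ref{net}), and let $S$ be the union of the points and cells of these layers marked at rate $2$. Then $S$ is a finitary factor.

Let $\Pi''$ be the process of storms with $d_k>L$. Averaging \eqref{dom2} over the partitions shows that $\Pi''$ can be coupled with $S$ so that $D_k(f)\subset S$ for all $f\in\Pi''$. Independently of this pair, generate the remaining storms $\Pi'$ at their anchors. We realise $X$ as the maximum over $\Pi'\cup\Pi''$.

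Let $X'(t)$ be the maximum of $f(t)$ over the storms of $\Pi'$ anchored within distance $L$ of $t$. Suppose that $(i,t)\notin S$ and $X(t)>1/i$ for some $i\le k$. Then the storm that attains $X(t)$ belongs to $\Pi'$ and is anchored within distance $L$ of $t$, so $X(t)=X'(t)$.

Accordingly, return $X'(t)$ if $(i,t)\notin S$ and $X'(t)>1/i$ for some $i\le k$, and return $?$ otherwise. This rule is finitary and never errs. The events $\{(i,t)\notin S\},i\le k$ are independent and have probability $e^{-4}$. Using the layers $i\ge k/2$, we see that the rule abstains with probability at most
$$\pk{X(0)\le2/k}+(1-e^{-4})^{k/2},$$
which tends to $0$ as $k\to\infty$. Abstaining also where the coding radius is large turns the rule into a block factor. \QED

\proofof{Theorem \ref{th2}}
The converse statement follows from Theorem \ref{th1}. For the direct statement, Lemma \ref{moment} shows again that Lemma \ref{layers} applies.

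\smallskip
\emph{Step 1: levels.} Choose $R_i$ with $\psi_X(\Lambda_i,R_i)=0$ for every $i\ge1$. Then \eqref{small} holds for all $k$ and $\delta$. Put $\delta_k=9^{-d}2^{-k}$. Choose integers $L_k$ so large that the conclusion of Lemma \ref{layers} holds for $k,\delta_k,L_k$ and
$$\nu(f(0)>1/k,\ d_k>L_k)\le2^{-k}.$$
Apply the Borel--Cantelli lemma on each set $\{f(t)>1/j\}$. It shows that for $\nu$-almost every $f$ we have $d_k(f)>L_k$ for only finitely many $k$. The \emph{level} of $f$ is the largest such $k$, or $0$ if there is none. A storm of level $k\ge1$ satisfies
$$L_k<d_k(f)\le d_{k+1}(f)\le L_{k+1}.$$

\emph{Step 2: regions.} By Lemma \ref{net}, give layer $i$ a finitary $R_i$-partition for every $i$. For $k\ge1$ put $r_k=L_{k+1}+2\max_{i\le k}R_i$. Take a finitary $r_k$-partition $\mathcal Q_k$ of $\Z^d$, coloured with $9^d$ colours as in Lemma \ref{net}.

For $Q\in\mathcal Q_k$ let $Q^+$ be the union of those cells of the first $k$ layers that contain a site within distance $L_{k+1}$ of $Q$. Then $D_k(f)\subset Q^+$ for every storm $f$ of level $k$ anchored in $Q$. All sites of $Q^+$ are within distance $2r_k$ of the centre of $Q$. Hence the regions $Q^+$ of one colour are disjoint.

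\smallskip
\emph{Step 3: generating the storms.} We work conditionally on all partitions and colourings. Generate the storms of level $0$ at their anchors. Independently, generate a set $S^*$ with the law of $S_2$, and take it as the initial \emph{current set}. For $k=1,2,\dots$ we perform one round for each colour of $\mathcal Q_k$.

Suppose that before a round the current set $S$ has the law of $S_a$ and is independent of the storms generated so far. Let $Q\in\mathcal Q_k$ have the colour of this round, and let $\nu_Q$ be the restriction of $\nu$ to the storms of level $k$ anchored in $Q$. By Lemma \ref{layers} there is a coupling of $S_a\cap Q^+$ with a pair $(S_Q,\Pi_Q)$ such that:
\begin{itemize}
\item $S_Q$ has the law of $S_{a-\delta_k}\cap Q^+$;
\item $\Pi_Q$ is a Poisson process with intensity $\nu_Q$, independent of $S_Q$;
\item $S_Q$ and all the sets $D_k(f),f\in\Pi_Q$ are contained in $S_a\cap Q^+$.
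\end{itemize}
Sample $(S_Q,\Pi_Q)$ from its conditional law given $S\cap Q^+$, using a fresh uniform variable at the centre of $Q$. Replace $S\cap Q^+$ by $S_Q$ and add $\Pi_Q$ to the storms. On every cell outside these regions, replace $S$ in the same way by a subset, using a monotone coupling of $S_a$ and $S_{a-\delta_k}$ on that cell.

The regions are disjoint unions of cells, and $S_a$ is independent over the cells. So the new current set has the law of $S_{a-\delta_k}$, and this set, the new storms and the old storms are mutually independent. Since $\sum_k9^d\delta_k=1$, all rates stay in $[1,2]$ and the induction continues indefinitely.

The storms of all levels thus form a Poisson process $\Pi$ with intensity $\nu$, and we realise $X$ as their maximum. The current sets decrease, hence
\begin{equation}\label{inside}
D_k(f)\subset S^*\quad\text{for every }f\in\Pi\text{ of level }k\ge1.
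\end{equation}

In each round the finite geometric data, consisting of $Q$, the cells of $Q^+$ and the centres, fall into countably many translation classes. We fix one coupling for each class, and likewise for single cells. The construction then commutes with the shifts.

The outcome of a round at a given point is computed from finitely many finitary quantities and finitely many outcomes of the previous round. By induction, for each fixed $k$ the storms of level $k$, listed at their anchors, form a finitary factor. Each layer of $S^*$ is a finitary factor as well.

\smallskip
\emph{Step 4: stopping.} Let $X_j(0)$ be the maximum of $f(0)$ over the storms of level less than $j$ anchored within distance $L_j$ of $0$. Suppose that $(j,0)\notin S^*$ and $X(0)>1/j$. By \eqref{inside}, the storm $f$ that attains $X(0)$ has level less than $j$. Therefore $d_j(f)\le L_j$, and so $X(0)=X_j(0)$.

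We examine $j=1,2,\dots$ and stop at the first $j$ with $(j,0)\notin S^*$ and $X_j(0)>1/j$. We then return $X_j(0)$, which equals $X(0)$. Almost surely $X(0)>0$, and $(j,0)\notin S^*$ for infinitely many $j$. The search thus ends after finitely many finitary computations, so $X$ is a finitary factor. \QED

\proofof{Corollary \ref{tail}}
$i)$ We have $N_u(T)\le\sum_{f\in\Pi}|T\cap\{f>u\}|$. Campbell's formula and \eqref{palm} give
$$\ln\E{e^{\lambda N_u(T)}}\le\int\bigl(e^{\lambda|T\cap\{f>u\}|}-1\bigr)\nu(df)\le\frac1u\sum_{t\in T}\E{e^{\lambda|(T-t)\cap\CY|}}.$$
Hence \eqref{tailc} implies $\psi_X(\lambda,R)=0$, and Theorem \ref{th2} applies.

$ii)$ In view of Theorem \ref{th1} and Lemma \ref{moment}, it suffices to derive \eqref{tailc} from an exponential moment. Let $T\in\TR_R$. If $T\cap\CY$ has at least two points, then by connectedness each of them has at least $R/(2\ell)$ points of $\CY$ at distance less than $R/2$. These neighbourhoods are disjoint. Thus $|T\cap\CY|\le1+2\ell\BY/R$, and \eqref{tailc} holds for $R\ge2\ell\lambda/c$. \QED

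\proofof{Proposition \ref{BR}}
Let $X$ be locally simulable, so that $\BY$ has an exponential moment. Let $A$ be a finite subset of $\{\sigma^2\le r\}$. By symmetry, with probability at least $1/2$ the rf $W$ is non-negative on at least half of $A$. If also $\zeta>r/2$, then these sites belong to $\CY$ by \eqref{BRY}. Hence
$$\pk{\BY\ge|A|/2}\ge e^{-r/2}/2,$$
and Markov's inequality gives $v(r)=O(r)$.

Conversely, suppose that $v(r)\le C(1+r)$ for all $r\ge0$, and let $M=\sup_{t\in\CY}\sigma^2(t)$. Since $\pk{Y(t)>1}\le\E{Y(t)^{1/2}}=2e^{-\sigma^2(t)/8}$, we have
$$\E{e^{M/16}}\le2\sum_{t\in\Z^d}e^{-\sigma^2(t)/16}<\infty.$$
Let $T\in\TR_R$ and let $e_1$ be the first unit vector. The sites $t+je_1$ with $t\in T\cap\CY$ and $0\le j<R$ are distinct. By the subadditivity of $\sigma$, at each of them $\sigma^2$ is at most $2M+2R^2\sigma^2(e_1)$. Therefore
$$R\,|T\cap\CY|\le C\bigl(1+2M+2R^2\sigma^2(e_1)\bigr),$$
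and \eqref{tailc} holds for $R\ge32C\lambda$. \QED

\proofof{Proposition \ref{MM}}
Let $X$ be locally simulable, and take $\varepsilon<1$, $u$ and $R$ as in Theorem \ref{th1} $iii)$. If $V_0\ge u/x$, then $X>u$ on $\{b>x\}$. Hence $1-e^{-x/u}\le\varepsilon^{\mathcal N_R(x)}$, and so
$$\limsup_{x\downarrow0}\frac{\mathcal N_R(x)}{\ln(1/x)}\le\frac1{\ln(1/\varepsilon)}.$$
As $\varepsilon$ is arbitrary, the stated condition follows.

Conversely, $\nu$ is the sum over $s\in\Z^d$ of the images of Lebesgue measure on $(0,\infty)$ under $x\mapsto b(\cdot-s)/x$. Since $|\{b>x\}|\le R^d\mathcal N_R(x)$, for $T\in\TR_R$ we get
$$\E{e^{\lambda|T\cap\CY|}}\le\int_0^1|\{b>x\}|\,e^{\lambda\mathcal N_R(x)}\,dx\le R^d\int_0^1e^{(\lambda+1)\mathcal N_R(x)}\,dx.$$
Under the stated condition the last integral is finite for large $R$, so \eqref{tailc} holds. \QED

\section{Appendix}
The following construction is standard.

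\begin{lem}\label{net}
For every $R\in\N$ there is an $R$-partition of $\Z^d$, with a colouring of its cells by $9^d$ colours, such that centres of the same colour are at distance more than $4R$, and the centre and colour of the cell of a site form a finitary factor. Centres are recorded relative to the site.
\end{lem}

\proofof{Lemma \ref{net}}
Consider a graph on a subset of $\Z^d$ in which distinct points are joined when their distance is at most $r$. Give the vertices iid uniform labels. Assign to each vertex the least colour in $\N$ not used by its neighbours with smaller labels.

The colour of a vertex is determined by exploring the paths that start there and have decreasing labels. The mean number of such paths of length $n$ is at most $(2r+1)^{dn}/n!$. So the exploration is almost surely finite, and the colouring is well defined, proper and finitary.

Apply this to $\Z^d$ with $r=R-1$. The vertices of colour $1$ form a maximal $R$-separated set, which we take as the set of centres. Assign every site to its nearest centre, breaking ties lexicographically. This is a finitary $R$-partition.

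Now apply the colouring to the centres, with $r=4R$ and fresh labels. At most $9^d$ centres lie within distance $4R$ of a given centre, itself included. Hence at most $9^d$ colours are used. \QED

\end{document}
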